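\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{float,amsmath,amssymb,amsthm}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{ass}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\comp}{\mathfrak{C}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}

\begin{document}

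\begin{center}
{\Large\textbf{An Adaptive Approach for Stochastic Nonlinear Optimal Control\\[3pt] with Optimal Dependence on Horizon and Accuracy}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of computing the optimal control in problems of path integral type, where a uniformly elliptic diffusion in $\bbR^n$ is steered additively at a quadratic price. For bounded Lipschitz data and a fixed horizon, Jasra, Heng, Xu and Bishop estimate a truncated version of the control with mean squared error $\mathcal{O}(\epsilon^2)$ at cost $\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$. We determine how the cost of computing the control itself depends jointly on $\epsilon$ and the horizon $T$. For bounded Lipschitz data and $n\geq2$ it is
\[
T^{n+\beta}+(T^2/\epsilon)^{\beta},\qquad \beta=2n/(n+2),
\]
up to a factor $(T/\epsilon)^{o(1)}$. We give an algorithm with this total cost, and we prove that every randomized algorithm needs this many evaluations of the data. No mixing or stability of the dynamics is assumed. For data of any smoothness $s\geq1$ we determine the optimal number of evaluations in the same sense.

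\medskip
\noindent\textbf{Key words:} Optimal control; Feynman--Kac formula; Monte Carlo; Complexity.
\end{abstract}

\section{Introduction}

In a control problem of path integral type, a diffusion in $\bbR^n$ is steered by an additive control whose price is quadratic and matched to the noise \cite{kappen}. The optimal feedback is then given by the logarithmic gradient of a Feynman--Kac expectation, so it can be computed by simulation. The difficulty depends on the root mean squared error $\epsilon$ that is required and on the horizon $T$. For plain importance sampling the cost can grow exponentially in $T$.

Jasra, Heng, Xu and Bishop \cite{jhxb} address both parameters by combining particle Markov chain Monte Carlo with the multilevel method \cite{giles}. For bounded Lipschitz data and uniformly elliptic noise, their Theorem 4.1 gives a mean squared error (MSE) of $\mathcal{O}(\epsilon^2)$ at cost $\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$. The theorem is stated for $T=1$. Its constants come from upper and lower bounds on the Feynman--Kac weight, which are exponential in $T$. It also assumes that the chains start in stationarity, and its target is an average of the control over a fixed initial time window.

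More is known for a fixed horizon. Expectations of diffusions can be estimated at cost $\mathcal{O}(\epsilon^{-2})$ by antithetic couplings \cite{gs} or by simulating the parametrix series \cite{bk,ak}. Blanchet, Jin and Liu \cite{bjl} even sample elliptic diffusions exactly at finite expected cost. For the heat equation with a potential of smoothness $s$, Kwas \cite{kwas} shows that about $\epsilon^{-2n/(n+2s)}$ function values suffice, after a precomputation that is not charged. This is the exponent of randomized integration \cite{bakhvalov}. Variable drift is treated in \cite{pr}. Concerning the horizon, particle estimates have variance polynomial in $T$ under mixing conditions \cite{cdg}, but these do not follow from the hypotheses of \cite{jhxb}. Without mixing, \cite{bjl} samples diffusion bridges at a cost polynomial in $T$. We know of no earlier result that identifies the optimal powers of $T$ for the control problem.

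This article finds the optimal exponents in $T$ and $\epsilon$ together. For data of smoothness $s\geq1$, put
\begin{equation}\label{eq:comp}
\beta=\frac{2n}{n+2s}<2,\qquad \comp(T,\epsilon)=T^{n+\beta}+\Big(\frac{T^{1+s}}{\epsilon}\Big)^{\beta}.
\end{equation}
Up to factors $(T/\epsilon)^{o(1)}$, we estimate the exact optimal control with $\comp(T,\epsilon)$ evaluations of the data and total cost $\comp(T,\epsilon)+T^{n+1}$. For $n\geq2$ we prove that $\comp(T,\epsilon)$ evaluations are necessary. The models of \cite{jhxb} are covered by $s=1$, and in that case the total cost is optimal for all $n\geq2$.

Several ingredients are borrowed. Over short times we combine the randomized parametrix of \cite{bk,ak,bjl} with a control variate, as in \cite{bakhvalov,kwas}. The control variate is computed by contour quadrature \cite{sst} and fast Fourier methods \cite{ad}. To pass to long times we use the discrete Mori--Zwanzig, or transfer tensor, identity \cite{cc,ajp}. Repeated Monte Carlo correction of a linear system goes back to \cite{halton}. The lower bound uses the H-tree layout from circuit design and a testing argument that is standard in best-arm identification \cite{kcg}. There are three new steps. We bound the memory of the reduced recursion uniformly in $T$ without mixing. We distribute the sampling effort over space according to an estimated influence on the control. Finally, we construct models in which nearly $T^n$ separate wells compete to determine the control.

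Section \ref{sec:problem} sets out the control problem and the cost model. Section \ref{sec:comp} develops the algorithm, and Section \ref{sec:theory} states the two complexity theorems and their limitations. The assumptions and all proofs are in the appendix.

\section{Nonlinear stochastic optimal control}\label{sec:problem}

Let $W$ be a standard Brownian motion in $\bbR^d$. A feedback $u$ with values in $\bbR^m$ drives the process
\[
dX_t=f(X_t)dt+e(X_t)u(t,X_t)dt+g(X_t)dW_t,\qquad X_0=x_0\in\bbR^n .
\]
Given costs $\phi,\ell:\bbR^n\to[0,\infty)$ and a symmetric positive definite matrix $R$, one minimizes
\[
\bbE\Big[\phi(X_T)+\int_0^T\Big\{\ell(X_t)+\tfrac12u(t,X_t)^\top Ru(t,X_t)\Big\}dt\Big].
\]
The following relation defines the path integral class and is in force throughout.

\begin{ass}
There is a $\gamma>0$ such that $\gamma\, eR^{-1}e^\top=gg^\top$ on $\bbR^n$.
\end{ass}

Write $a=gg^\top$ and $V=\ell/\gamma$, and let $dZ_t=f(Z_t)dt+g(Z_t)dW_t$ be the uncontrolled process. The Feynman--Kac semigroup and its generator are
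\[
Q_t\varphi(x)=\bbE^x\Big[\varphi(Z_t)\exp\Big\{-\int_0^tV(Z_\tau)d\tau\Big\}\Big],\qquad
A=\tfrac12\mathrm{tr}(a\nabla^2)+f\cdot\nabla-V .
\]
We denote the kernel of $Q_t$ by $q_t(x,y)$. Set $\psi_0=\exp(-\phi/\gamma)$ and $\psi_t=Q_t\psi_0$, so that $t$ is the time to go. The logarithmic transformation of the Hamilton--Jacobi--Bellman equation \cite{kappen} gives the optimal control\footnote{This is the formula of \cite[Proposition 2.1]{jhxb}. The factor $\frac12$ in our cost is the normalization under which it holds.}
\begin{equation}\label{eq:control}
u^*(0,x_0)=\gamma R^{-1}e(x_0)^\top\frac{\nabla\psi_T(x_0)}{\psi_T(x_0)} .
\end{equation}
Our task is to estimate \eqref{eq:control}.

An algorithm knows $T,\epsilon,x_0,\gamma,R$ and the constants in our assumptions. It learns about $f,e,g,\ell,\phi$ only through \emph{evaluations} at points, which it may choose adaptively and at random. Its \emph{cost} is counted in the real number model. One unit is charged for each evaluation, arithmetic operation, comparison, rounding, elementary function, memory access, and uniform or Gaussian random number. All preprocessing is charged.

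\section{Computation of optimal control}\label{sec:comp}

We take $x_0=0$. We also take $T$ to be an integer, which is achieved by multiplying $A$ by $T/\lfloor T\rfloor\in[1,2)$. The density of $\mathcal{N}(0,tI)$ is written $p_t$.

\subsection{Approach for short horizons}\label{sec:short}

The basic task is to estimate $\nabla^jQ_t\varphi(x)$ for $j\in\{0,1\}$ and bounded $t$. We allow an error of order $\delta$ and a bias of order $\zeta\leq\delta$. After a translation, $x=0$.

Let $q^\circ_t(x,y)$ be the density of $\mathcal{N}(0,ta(y))$ at $y-x$, and let $\Phi_t(x,y)=(A_x-\partial_t)q^\circ_t(x,y)$. Both are explicit in the values of the data at $x$ and $y$. Fix a constant $\kappa\geq2\sup\|a\|$. Draw $k\geq0$ with probability $2^{-k-1}$. Draw $(t_0,\dots,t_k)/t$ from the Dirichlet law with all parameters $\frac12$, for instance by normalizing squared Gaussians. The density of these times is
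\[
\mathsf{d}(t_{0:k})=\Gamma\big(\tfrac{k+1}2\big)\,\pi^{-(k+1)/2}\,t^{-(k-1)/2}\prod_{i=0}^kt_i^{-1/2}.
\]
Put $y_0=0$, draw $y_{i+1}\sim\mathcal{N}(y_i,\kappa t_iI)$ for $0\leq i\leq k$, and set
\begin{equation}\label{eq:weight}
Y=y_{k+1},\qquad
\omega=2^{k+1}\,\frac{\nabla_x^jq^\circ_{t_0}(y_0,y_1)\prod_{i=1}^k\Phi_{t_i}(y_i,y_{i+1})}{\mathsf{d}(t_{0:k})\prod_{i=0}^kp_{\kappa t_i}(y_{i+1}-y_i)} .
\end{equation}
We call the law of $(Y,\omega)$ $\mathcal{W}_j(t)$. Lemma \ref{lem:sampler} shows that $\omega$ is bounded and that $\bbE[\omega\varphi(Y)]=\nabla^jQ_t\varphi(0)$.

We apply this sampler only to the residual of a surrogate problem. Let $L$ be the smallest power of two with $L\geq\max\{2,\log(1/\zeta)\}$. Let $h$ be the largest power of two with $h\leq h_0$ and $h^{s+n/2}\leq\delta$, where $h_0$ is a small constant. Take a piecewise polynomial cutoff with values in $[0,1]$ and bounded $C^s$ norm, equal to one on $[-L,L]^n$ and to zero outside $[-L-1,L+1]^n$. Use it to interpolate between $(a,f,V,\varphi)$ and $(I,0,0,0)$, and regard the results as functions on $\bbT=\bbR^n/4L\mathbb{Z}^n$. For each of them, take the discrete Fourier transform on the grid of spacing $h$ and multiply the coefficient with index $k$ by
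\begin{equation}\label{eq:vp}
\prod_{i=1}^n\min\{1,(2-|k_i|/N_0)^+\},\qquad N_0=L/h .
\end{equation}
This yields trigonometric polynomials $\tilde a,\tilde f,\tilde V,\tilde\varphi$ and a corresponding operator $\tilde A$. Let $U$ be the periodic solution of $\partial_\tau U_\tau=\tilde AU_\tau$ with $U_0=\tilde\varphi$. Differentiating $Q_{t-\tau}U_\tau$ in $\tau$ gives
\begin{equation}\label{eq:duhamel}
Q_t\varphi=U_t+Q_t(\varphi-\tilde\varphi)+\int_0^tQ_{t-\tau}(A-\tilde A)U_\tau\,d\tau .
\end{equation}
Algorithm \ref{alg:short} computes the first term and samples the other two.

\begin{algorithm}[ht]
\caption{Short horizon estimator of $\nabla^jQ_t\varphi(0)$}\label{alg:short}
\textbf{Input:} $t$, $\varphi$, $j$, accuracy $\delta$ and bias level $\zeta$.
\begin{enumerate}
\item Form $\tilde A$ and $\tilde\varphi$. Below, evaluate the surrogate data, $U$, $\nabla U$ and $\nabla^2U$ to within $\zeta$ by the method of Lemma \ref{lem:solver}.
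\item Independently for $i\in\{1,\dots,h^{-n}\}$:
\begin{enumerate}
\item draw $\tau\in(0,t)$ with density $1/(\pi\sqrt{\tau(t-\tau)})$;
\item draw $(Y,\omega)\sim\mathcal{W}_j(t)$ and $(Y',\omega')\sim\mathcal{W}_j(t-\tau)$;
\item set
\[
\xi_i=\omega\,(\varphi-\tilde\varphi)(Y)\,\bbI_{\{|Y|_\infty\leq L\}}
+\pi\sqrt{\tau(t-\tau)}\,\omega'\,[(A-\tilde A)U_\tau](Y')\,\bbI_{\{|Y'|_\infty\leq L,\ \tau\geq\zeta^2\}} .
\]
\end{enumerate}
\end{enumerate}
\textbf{Output:} $\nabla^jU_t(0)+h^n\sum_i\xi_i$.
\end{algorithm}

\subsection{Reduction to a recursion with short memory}\label{sec:memory}

We now express $\psi_T$ through short horizon quantities on a coarse grid. Fix a small $\nu\in(0,1)$ and set
\[
M=T/\epsilon,\qquad H=M^{-\nu},\qquad J=\lceil3/\nu\rceil,\qquad\varrho=(\log M)^{2/3}.
\]
For $y\in H\mathbb{Z}^n$, let $\chi_y$ be the tensor product B-spline of degree $\lceil s\rceil$ and knot spacing $H$ centred at $y$. These functions are nonnegative and sum to one. Put $PF=\sum_yF(y)\chi_y$.

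A \emph{site} is either a grid point $x\in H\mathbb{Z}^n$ or one of $n$ symbols $\partial_1,\dots,\partial_n$, which we regard as located at the origin. For a grid point put $\lambda_xF=F(x)$. For $x=\partial_i$ put $\lambda_xF=\partial_iF(0)$ and $\chi_x=0$. Our vectors and matrices are indexed by the pairs $(k,x)$, with $1\leq k\leq T$ and $x$ a site, and by one further pair $(0,\star)$, for which $\chi_\star=\psi_0$. We write $\one_i$ for the unit vector at the index $i$, and $\one_\star$ for that at $(0,\star)$.

For $j\geq1$, define matrices $\bC_j$ and $\bK_j$ whose only nonzero entries are
\[
\bC_j\big((k,x),(k-j,y)\big)=\lambda_xQ_j\chi_y,\qquad
\bK_j\big((k,x),(k-j,y)\big)=\lambda_xQ_1[(I-P)Q_1]^{j-1}\chi_y .
\]
Let $\bC=\sum_j\bC_j$ and $\bK=\sum_j\bK_j$. Inserting $I=P+(I-P)$ between the factors of $Q_j=Q_1^j$, from left to right, gives
\[
Q_j=Q_1[(I-P)Q_1]^{j-1}+\sum_{i=1}^{j-1}Q_1[(I-P)Q_1]^{i-1}PQ_{j-i}.
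\]
This says that $\bC=\bK+\bK\bC$. Hence
\begin{equation}\label{eq:mz}
(I-\bK)^{-1}=I+\bC,\qquad
\bK_j=\sum_{r=1}^j(-1)^{r-1}\sum_{j_1+\dots+j_r=j}\bC_{j_1}\cdots\bC_{j_r}.
\end{equation}
The vector $\Psi=(I-\bK)^{-1}\one_\star$ therefore has entries $\Psi(k,x)=\lambda_x\psi_k$. It contains both the numerator and the denominator of \eqref{eq:control}, and no approximation has been made so far.

Obtain $\bar\bC_j$ from $\bC_j$ by deleting the entries with $y\neq\star$ and $|x-y|>\varrho$. Define $\bar\bK_j$ from these matrices by the second formula in \eqref{eq:mz}, and put
\[
\bar\bK=\sum_{j\leq J}\bar\bK_j,\qquad\bar\Psi=(I-\bar\bK)^{-1}\one_\star .
\]
Consider the finite set
\[
\mathsf{I}=\{(0,\star)\}\cup\{(k,x):|x|\leq(T-k)\varrho\}.
\]
A row of $\bar\bK$ with index in $\mathsf{I}$ has nonzero entries only in columns from $\mathsf{I}$. So all computations can be restricted to $\mathsf{I}$. They involve only the set $\mathsf{G}$ of sites with $|x|\leq T\varrho$.

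The entries of $\bar\bK_j$ do not depend on $k$, so one estimate serves all the rows that belong to a site $x$. These rows are sums of boundedly many products of at most $J$ matrices. The entries of the factors are of the form $\lambda_yQ_i\chi_{y'}$ with $i\leq J$, where $y,y'$ lie within distance $J\varrho$ of $x$ or $y'=\star$. Each factor has size at most $D\times D$, where $D=\mathcal{O}((\varrho/H)^n)$.

To \emph{estimate the site $x$ with accuracy $\delta$}, we estimate every retained entry of every factor by an independent run of Algorithm \ref{alg:short}, and then form the products and sums. Each run is applied to $\chi_{y'}$ rescaled by a constant multiple of $H^s$, so that its $C^s$ norm is at most one, and the output is scaled back. The run has accuracy $\delta H^{s+1}D^{-2}$ and bias level $M^{-3}H^{s+1}D^{-2}$.

\subsection{Adaptive approach}

An error in $\bar\bK$ acts at each of $T$ steps. A pilot estimate with accuracy slightly better than $1/T$ therefore determines $\psi_k$ up to a small relative error. It also shows how strongly each site influences the answer. Algorithm \ref{alg:main} then makes $J$ corrections, and in each of them it samples the influential sites more accurately. Every correction uses fresh randomness. This removes the bias that would come from inverting a single noisy matrix. The constant $C_*$ is the bound on $|\nabla\log\psi_T|$ from Lemma \ref{lem:harnack}.

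\begin{algorithm}[ht]
\caption{Adaptive estimator of $u^*(0,0)$}\label{alg:main}
\textbf{Input:} $T$, $\epsilon$ and $\nu$.
\begin{enumerate}
\item Estimate every site of $\mathsf{G}$ with accuracy $\delta_0=M^{-2\nu}/T$. Call the resulting matrix $\bK^{(0)}$. Products with $\bS=(I-\bK^{(0)})^{-1}$ are computed by substitution in $k$.
\item Set $\hat\sv(k,x)=|(\bS\one_\star)(k,x)|$ for grid points $x$, and $\hat\sv(k,\partial_i)=\hat\sv(k,0)$.
\item For each target $i\in\{(T,0),(T,\partial_1),\dots,(T,\partial_n)\}$, set $\mu_0=\one_i^\top\bS$. For $r\in\{1,\dots,J\}$:
\begin{enumerate}
\item let $\pi_r$ be the probability on $\mathsf{G}$ proportional to $\sum_k|\mu_{r-1}(k,x)|\hat\sv(k,x)$, or the uniform one if all these sums vanish;
\item estimate every site $x$ afresh with accuracy $\delta_r(x)=\min\{\delta_0,M^{-1}\pi_r(x)^{-1/2}\}$, and call the resulting matrix $\bK^{(r)}$;
\item set $\mu_r=\mu_{r-1}(\bK^{(r)}-\bK^{(0)})\bS$.
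\end{enumerate}
Then set $\hat\Psi(i)=\sum_{r=0}^J\mu_r\one_\star$.
\item Let $\hat v$ be the projection of $(\hat\Psi(T,\partial_i)/\hat\Psi(T,0))_{i\leq n}$ onto the ball of radius $C_*$. If $\hat\Psi(T,0)=0$, set $\hat v=0$.
\end{enumerate}
\textbf{Output:} $\hat u=\gamma R^{-1}e(0)^\top\hat v$.
\end{algorithm}

\section{Theoretical results}\label{sec:theory}

Assumptions (A1--2), given in Appendix \ref{app:ass}, ask for data that are bounded in $C^s$ and for uniform ellipticity. Recall $\beta$ and $\comp$ from \eqref{eq:comp}. The two theorems below are proved in Appendices \ref{app:upper} and \ref{app:lower}.

\begin{theorem}\label{thm:upper}
Assume (A1--2) and let $\eta>0$. There exist $\nu,c>0$ and $C<\infty$ such that, for any $T\geq1$ and $\epsilon\in(0,\frac12]$, Algorithm \ref{alg:main} with input $(T,c\epsilon,\nu)$ satisfies
\[
\bbE\big[|\hat u-u^*(0,x_0)|^2\big]\leq\epsilon^2,
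\]
\[
\bbE[\mathrm{evaluations}]\leq C(T/\epsilon)^\eta\,\comp(T,\epsilon),\qquad
\bbE[\mathrm{cost}]\leq C(T/\epsilon)^\eta\big\{\comp(T,\epsilon)+T^{n+1}\big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\geq2$ and $s\geq1$. There exist a bound $B$ in (A1--2) and an $\epsilon_0>0$, depending only on $n$ and $s$, with the following property. Let $\eta>0$, $T\geq1$ and $\epsilon\leq\epsilon_0$, with $T/\epsilon$ large enough in terms of $n,s,\eta$. Suppose that an algorithm has MSE at most $\epsilon^2$ on every model satisfying (A1--2) with $m=d=n$, $e=g=R=I$, $\gamma=1$ and $x_0=0$. Then on one of these models
\[
\bbE[\mathrm{evaluations}]\geq(T/\epsilon)^{-\eta}\,\comp(T,\epsilon).
\]
\end{theorem}

For $n\geq2$ the optimal number of evaluations is thus $\comp(T,\epsilon)(T/\epsilon)^{o(1)}$. If $n\geq2s$ then $\beta\geq1$, and the same expression is the optimal total cost. Every model covered by \cite[Theorem 4.1]{jhxb} satisfies (A1--2) with $s=1$. For such models in the plane, the optimal cost is essentially $T^3+T^2/\epsilon$. This compares with $\epsilon^{-2}\log(\epsilon)^2$ at $T=1$ in \cite{jhxb}.

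The two terms of $\comp$ are equal at $\epsilon=T^{-n/2}$. So an error of $T^{-n/2}$ costs essentially no more than a small constant error. Informally, the process can reach about $T^n$ unit cells, and a change of order $1/T$ in the mean running cost of one cell can decide whether it pays to go there. Examining one cell to this precision costs $T^\beta$. The models that realize this picture in the proof are infinitely differentiable and meet the hypotheses on the data in \cite{jhxb}. Hence, for $n\geq2$, no method has cost $\mathcal{O}(T^p\epsilon^{-2})$ uniformly on that class with $p<n+\beta$.

\begin{rem}
Two questions remain open. For $n=1$ our lower bound matches the power of $\epsilon$ but not those of $T$. For $n<2s$ we do not know whether the term $T^{n+1}$ in the total cost is needed. The theorems concern exponents only: the constants grow quickly with $n$ and $1/\eta$, and we report no numerical experiments.
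\end{rem}

\appendix

\section{Technical results}

The letters $C$ and $c$ denote positive constants that may differ from line to line. They depend only on the dimensions, on $s,B,\gamma,R$, and on the fixed parameters $\nu,\bar t,p$ where these occur. They never depend on $T$, $\epsilon$, $\delta$ or $\zeta$.

\subsection{Assumptions}\label{app:ass}

Let $s\geq1$. The space $C^s$ consists of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded, with those of top order H\"older continuous of exponent $s-\lceil s\rceil+1$. In particular, $C^1$ means bounded and Lipschitz. Fix $B\geq1$.

\begin{itemize}
\item[\textbf{(A1)}] The functions $f,g,\ell,\phi$ have $C^s$ norm at most $B$, and $|e|\leq B$.
\item[\textbf{(A2)}] $g(x)g(x)^\top\geq B^{-1}I$ for all $x\in\bbR^n$.
\end{itemize}

We use the following classical facts. In (F1--3), $A$ is any uniformly elliptic operator of the form above with bounded Lipschitz coefficients, and $V$ may have either sign. In (F1), (F2) and (F4), $t$ lies in a bounded interval $(0,\bar t]$.

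\begin{itemize}
\item[(F1)] With $\otimes$ denoting convolution of kernels in time and space, $q=\sum_{k\geq0}q^\circ\otimes\Phi^{\otimes k}$. Moreover $|\nabla_x^jq_t(x,y)|\leq Ct^{-j/2}p_{Ct}(y-x)$ for $j\leq2$ \cite[Ch.~IV, \S\S11--14]{lsu}.
\item[(F2)] $\|Q_t\varphi\|_{C^{5/2}}\leq C\|\varphi\|_{C^{5/2}}$. A solution of $\partial_tv=Av$ on $(0,1]\times\{|x|<1\}$ satisfies $|\nabla v(1,0)|\leq C\sup|v|$ \cite[Ch.~IV, \S\S5, 10]{lsu}.
\item[(F3)] A nonnegative solution of $\partial_tv=Av$ on $(0,\infty)\times\bbR^n$ satisfies $v(t,y)\leq Cv(t+1,x)$ for all $t\geq1$ and $|x-y|\leq1$ \cite{as}. This Harnack inequality applies because $A$ can be written in divergence form with bounded coefficients.
\item[(F4)] The transition density of Brownian motion with a bounded measurable drift lies between $cp_{ct}(y-x)$ and $Cp_{Ct}(y-x)$ \cite{aronson}.
\item[(F5)] If $G$ is a Gaussian vector with identity covariance, then $\mathrm{Var}\,F(G)\leq\bbE|\nabla F(G)|^2$. If $F$ is $1$-Lipschitz, then $\bbP(|F(G)-\bbE F(G)|>t)\leq2e^{-t^2/2}$ \cite[Chs.~3, 5]{blm}.
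\end{itemize}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first state three propositions, whose proofs follow in Appendices \ref{app:short} and \ref{app:reduction}.

\begin{prop}\label{prop:short}
Assume (A1--2). Let $1\leq t\leq\bar t$, $\|\varphi\|_{C^s}\leq1$ and $0<\zeta\leq\delta\leq\frac12$. For any $p\geq2$, the output $\hat Q$ of Algorithm \ref{alg:short} satisfies
\[
|\bbE\hat Q-\nabla^jQ_t\varphi(0)|\leq C\zeta,\qquad\bbE\big[|\hat Q-\nabla^jQ_t\varphi(0)|^p\big]^{1/p}\leq C\delta .
\]
Its expected cost is at most $C\delta^{-\beta}\log(1/\zeta)^C$.
\end{prop}

Over long horizons we measure errors relative to $\psi_k$. Put $\sv(0,\star)=1$ and $\sv(k,x)=\psi_k(x)$, where a derivative site is evaluated at its location $0$. For a column vector $F$, a row vector $\mu$ and a matrix $\mathbf{E}$, define
\[
\|F\|=\sup_i\frac{|F(i)|}{\sv(i)},\qquad\|\mu\|_*=\sum_i|\mu(i)|\sv(i),\qquad
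|\mathbf{E}|_x=\max_k\sum_i|\mathbf{E}((k,x),i)|\frac{\sv(i)}{\sv(k,x)} .
\]
The operator norm induced by $\|\cdot\|$ is written $\|\mathbf{E}\|$. It equals $\sup_x|\mathbf{E}|_x$ when the row $(0,\star)$ vanishes, and $\|\mu\mathbf{E}\|_*\leq\|\mu\|_*\|\mathbf{E}\|$.

\begin{prop}\label{prop:trunc}
Assume (A1--2). For $M$ large enough,
\[
\|(I-\bar\bK)^{-1}\|\leq CT,\qquad\|\bar\Psi\|\leq C,\qquad\|\bar\Psi-\Psi\|\leq CM^{-2}.
\]
\end{prop}

\begin{prop}\label{prop:site}
Assume (A1--2) and let $M^{-3}\leq\delta\leq\frac12$. The rows $\hat\bK$ obtained by estimating a site $x$ with accuracy $\delta$ satisfy, for any $p\geq2$,
\[
\bbE\big[|\hat\bK-\bar\bK|_x^p\big]^{1/p}\leq C\delta,\qquad|\bbE\hat\bK-\bar\bK|_x\leq CM^{-3}.
\]
The expected cost is at most $CM^{c_0\nu}\delta^{-\beta}$, where $c_0=12n+2s+3$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since the input accuracy is $c\epsilon$, it suffices to prove an MSE of at most $C\epsilon^2$ when $M$ is large. Fix a target $i$, and note that $\sv(i)=\psi_T(0)$.

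\textbf{Step 1}: an identity for the error. Put $\bD=\bar\bK-\bK^{(0)}$, so that $\bar\Psi=\bS(\one_\star+\bD\bar\Psi)$. Multiplying on the left by $\one_i^\top$, and then by $\mu_{r-1}(\bK^{(r)}-\bK^{(0)})$, gives
\[
\bar\Psi(i)=\mu_0\one_\star+\mu_0\bD\bar\Psi,\qquad
\mu_{r-1}\bD\bar\Psi+E_r=\mu_r\one_\star+\mu_r\bD\bar\Psi ,
\]
where $E_r=\mu_{r-1}(\bK^{(r)}-\bar\bK)\bar\Psi$. Summing over $r$,
\begin{equation}\label{eq:error}
\hat\Psi(i)-\bar\Psi(i)=\sum_{r=1}^JE_r-\mu_J\bD\bar\Psi .
\end{equation}

\textbf{Step 2}: the remainder. Let $\Omega_r$ be the event that $\|\bK^{(r')}-\bar\bK\|\leq M^{-\nu}/T$ for all $r'\leq r$. Every accuracy used lies in $[M^{-3},\delta_0]$, and $|\mathsf{G}|\leq CT^nM^{2n\nu}\leq CM^{3n}$. Apply Proposition \ref{prop:site} conditionally on the earlier rounds, with $p\nu\geq3n+2$. Markov's inequality and a union bound give
\[
\bbP(\Omega_J^c)\leq C|\mathsf{G}|M^{-p\nu}\leq CM^{-2}.
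\]
On $\Omega_0$, Proposition \ref{prop:trunc} and a Neumann series give $\|\bS\|\leq CT$. Also $\|\bS\one_\star-\bar\Psi\|=\|\bS\bD\bar\Psi\|\leq CM^{-\nu}$, and hence $\frac12\sv\leq\hat\sv\leq\frac32\sv$. On $\Omega_r$ it follows by induction that
\begin{equation}\label{eq:mu}
\|\mu_r\|_*\leq CT(CM^{-\nu})^r\psi_T(0).
\end{equation}
Since $J\nu\geq3$, we obtain $|\mu_J\bD\bar\Psi|\leq CM^{-3}\psi_T(0)$ on $\Omega_J$.

\textbf{Step 3}: the terms $E_r$. Condition on the rounds before $r$, and work on $\Omega_{r-1}$. By the bounds on $\hat\sv$ and \eqref{eq:mu},
\[
\mathsf{m}(x):=\sum_k|\mu_{r-1}(k,x)|\sv(k,x)\leq3\pi_r(x)\|\mu_{r-1}\|_*\leq CT\pi_r(x)\psi_T(0).
\]
Group the rows in $E_r$ by site. This writes $E_r=\sum_{x\in\mathsf{G}}E_{r,x}$ with conditionally independent terms, and $|E_{r,x}|\leq C\mathsf{m}(x)|\bK^{(r)}-\bar\bK|_x$. By Proposition \ref{prop:site}, the conditional mean of $E_r$ is at most $CTM^{-3}\psi_T(0)$ in absolute value. Its conditional variance is at most
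\[
CT^2\psi_T(0)^2\sum_x\pi_r(x)^2\delta_r(x)^2\leq CT^2M^{-2}\psi_T(0)^2=C\epsilon^2\psi_T(0)^2 .
\]
Together with \eqref{eq:error} and Proposition \ref{prop:trunc}, this shows that $\varepsilon_i=|\hat\Psi(i)-\Psi(i)|/\psi_T(0)$ satisfies $\bbE[\min\{1,\varepsilon_i^2\}]\leq C\epsilon^2$.

If $\varepsilon_{(T,0)}\leq\frac12$, then $|\hat v-\nabla\log\psi_T(0)|\leq C\sum_i\varepsilon_i$. In every case this error is at most $2C_*$. So it is always at most $C\sum_i\min\{1,\varepsilon_i\}$, and the MSE bound follows.

\textbf{Step 4}: the cost. Each $\pi_r$ is a probability, so H\"older's inequality gives
\[
\sum_{x\in\mathsf{G}}\delta_r(x)^{-\beta}\leq|\mathsf{G}|\delta_0^{-\beta}+M^\beta\sum_x\pi_r(x)^{\beta/2}
\leq|\mathsf{G}|\delta_0^{-\beta}+M^\beta|\mathsf{G}|^{1-\beta/2}.
\]
As $n(1-\beta/2)=s\beta$, this is at most $CM^{(2n+4)\nu}\comp(T,\epsilon)$. The same bound holds for the pilot. By Proposition \ref{prop:site}, the site estimates have total expected cost at most $CM^{(c_0+2n+4)\nu}\comp(T,\epsilon)$. They account for all evaluations except that of $e(0)$.

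The remaining work consists of boundedly many products and substitutions with triangular matrices. Each matrix has at most $CT|\mathsf{G}|D\leq CT^{n+1}M^{4n\nu}$ nonzero entries. Choosing $\nu$ with $(c_0+2n+4)\nu\leq\eta$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $N(T,\epsilon)$ be the worst case expected number of evaluations of an algorithm as in Theorem \ref{thm:lower}. The main step is the following result, which is proved in Appendix \ref{app:tree}.

\begin{prop}\label{prop:tree}
Let $n\geq2$. There exist $B$ and $\epsilon_0$, depending only on $n$ and $s$, such that for any fixed $b>0$, all large $T$ and all $\epsilon\in[T^{-b},\epsilon_0]$,
\[
N(T,\epsilon)\geq c(\log T)^{-C}\comp(T,\epsilon).
\]
\end{prop}

From now on, $\mathsf{b}$ is a fixed nonzero smooth function with values in $[0,1]$ and support in $(0,1)^n$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
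We may assume that $\eta\leq1$. Put $M=T/\epsilon$ and $\eta'=\eta/(2n+6)$. If $T>M^{\eta'}$, then $T$ is large and $\epsilon\geq T^{-1/\eta'}$, so Proposition \ref{prop:tree} gives the result.

For $T\leq M^{\eta'}$ we use the classical argument of \cite{bakhvalov}, which also works for $n=1$. Take $f=0$ and $\ell=0$. For an integer $k\geq1$ and independent uniform signs $\sigma_j$, let $\phi=-\log\psi_0$, where
\[
\psi_0(y)=\frac12+\frac{k^{-s}}4\sum_{j\in\{k,\dots,2k-1\}^n}\sigma_j\Big\{\mathsf{b}\Big(\frac{ky}{\sqrt T}-j\Big)-\mathsf{b}\Big(-\frac{ky}{\sqrt T}-j\Big)\Big\}.
\]
The $C^s$ norm of $\phi$ is bounded uniformly in $k$ and $T$. By symmetry $\psi_T(0)=\frac12$. The first coordinate of the control is therefore
\[
u_1^*=2\int\frac{y_1}Tp_T(y)\psi_0(y)dy=\sum_j\sigma_jc_j,\qquad c_j\geq ck^{-s-n}T^{-1/2}.
\]
One evaluation reveals at most one sign. Given all that the algorithm has seen, the other signs remain independent and uniform. Hence $\epsilon^2\geq(k^n-N(T,\epsilon))\min_jc_j^2$. Taking $k$ to be a small multiple of $(\epsilon\sqrt T)^{-1/(s+n/2)}$ gives $N(T,\epsilon)\geq c(\epsilon\sqrt T)^{-\beta}$ whenever $\epsilon\sqrt T\leq c$.

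In our case $\epsilon\sqrt T=T^{3/2}/M$ is small, and $\comp(T,\epsilon)\leq2T^nM^\beta$. Therefore
\[
N(T,\epsilon)\geq cT^{-n-3}\comp(T,\epsilon)\geq cM^{-\eta/2}\comp(T,\epsilon).\qedhere
\]
\end{proof}

\subsection{Proofs for Proposition \ref{prop:short}}\label{app:short}

\begin{proof}[Proof of Proposition \ref{prop:short}]
We use the three lemmas below. Let $\xi$ be the summand of Algorithm \ref{alg:short}, evaluated exactly and without its two indicators. By Lemma \ref{lem:sampler}, $|\omega|\leq C$ and $|\omega'|\leq C(t-\tau)^{-1/2}$. By Lemma \ref{lem:surrogate}, $\|U_\tau\|_{C^2}\leq C\tau^{-1/2}$. Hence $|\xi|\leq C$. The same bounds allow us to differentiate \eqref{eq:duhamel} under the integral, and so
\[
\nabla^jQ_t\varphi(0)=\nabla^jU_t(0)+\bbE\xi .
\]
Each indicator vanishes with probability at most $C(e^{-cL^2}+\zeta)\leq C\zeta$. Inexact evaluation changes a summand by at most $C\zeta$. This proves the bias bound.

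On $[-L,L]^n$ the data and their surrogates differ by at most $Ch^s$. The computed summands therefore satisfy $|\xi_i|\leq C(h^s+\zeta)\leq Ch^s$. By Hoeffding's inequality, their average is within $Ch^{s+n/2}\leq C\delta$ of its mean in $L^p$. By Lemmas \ref{lem:sampler} and \ref{lem:solver}, the expected cost is at most $Ch^{-n}L^C$. Finally, $h^{-n}\leq C\delta^{-\beta}$.
\end{proof}

\begin{lem}\label{lem:sampler}
Let $0<t\leq\bar t$ and $(Y,\omega)\sim\mathcal{W}_j(t)$. Then $Y\sim\mathcal{N}(0,\kappa tI)$, $|\omega|\leq Ct^{-j/2}$, and $\bbE[\omega F(Y)]=\nabla^jQ_tF(0)$ for all bounded measurable $F$. The expected cost of a draw is at most $C$.
\end{lem}

\begin{proof}
We have
\[
\Phi_t(x,y)=\tfrac12\mathrm{tr}\big[(a(x)-a(y))\nabla_x^2q^\circ_t\big]+f(x)\cdot\nabla_xq^\circ_t-V(x)q^\circ_t .
\]
Since $a$ is Lipschitz, $|\Phi_t(x,y)|\leq Ct^{-1/2}p_{\kappa t}(y-x)$. Similarly $|\nabla_x^jq_t^\circ(x,y)|\leq Ct^{-j/2}p_{\kappa t}(y-x)$. Inserting these bounds in \eqref{eq:weight} gives
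\[
|\omega|\leq\frac{C^{k+1}\,t_0^{(1-j)/2}\,t^{(k-1)/2}}{\Gamma((k+1)/2)}\leq t^{-j/2}\sup_{k\geq0}\frac{C^{k+1}\bar t^{\,k/2}}{\Gamma((k+1)/2)}\leq Ct^{-j/2}.
\]
The contribution of a given $k$ to $\bbE[\omega F(Y)]$ is $\int(\nabla_x^jq^\circ\otimes\Phi^{\otimes k})_t(0,y)F(y)dy$. The bound above is uniform in the starting point, so the series in (F1) may be differentiated term by term. This identifies the mean. The law of $Y$ follows from $\sum_it_i=t$. A draw costs $\mathcal{O}(k+1)$, and $\bbE k=1$.
\end{proof}

\begin{lem}\label{lem:surrogate}
The functions $\tilde a,\tilde f,\tilde V,\tilde\varphi$ have $C^1$ norm at most $C$. On $[-L,L]^n$ they are within $Ch^s$ of $a,f,V,\varphi$. If $h_0$ is small enough, then $\tilde a\geq(2B)^{-1}I$ and $\|U_\tau\|_{C^2}\leq C\tau^{-1/2}$ for $0<\tau\leq\bar t$.
\end{lem}

\begin{proof}
Let $\mathcal{V}$ be the linear map on functions on $\bbT$ defined by \eqref{eq:vp}. In each variable it is a discrete convolution, over $4N_0$ points, with $2\mathcal{F}_{2N_0}-\mathcal{F}_{N_0}$, where $\mathcal{F}_N$ is the Fej\'er kernel. These kernels are nonnegative and have grid average one, so $\|\mathcal{V}F\|_\infty\leq3^n\|F\|_\infty$. Also, $\mathcal{V}$ reproduces trigonometric polynomials of degree at most $N_0$ in each variable.

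Take a Schwartz function whose Fourier transform equals one near $0$ and is supported in $[-1,1]^n$. For $F$ bounded in $C^s(\bbT)$, let $F_h$ be its convolution with this function at scale $h$. Then $F_h$ has degree at most $N_0$, $\|F-F_h\|_\infty\leq Ch^s$ and $\|\nabla F_h\|_\infty\leq C$. Since $\mathcal{V}F=F_h+\mathcal{V}(F-F_h)$, we get $\|F-\mathcal{V}F\|_\infty\leq Ch^s$. Bernstein's inequality gives $\|\nabla\mathcal{V}F\|_\infty\leq C+Ch^{s-1}\leq C$. This proves the claims on the data.

It follows that (F1--2) apply to $\tilde A$, with semigroup $\tilde Q$ and kernel $\tilde q$. The bounds on $U_\tau$ and $\nabla U_\tau$ come directly from (F1). For the Hessian, write
\[
\nabla^2U_\tau(x)=\int\nabla_x^2\tilde q_\tau(x,y)\{\tilde\varphi(y)-\tilde\varphi(x)\}dy+\tilde\varphi(x)\nabla^2\tilde Q_\tau1(x).
\]
The first term is at most $C\tau^{-1/2}$ by (F1), and the second is at most $C$ by (F2).
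\end{proof}

\begin{lem}\label{lem:solver}
After a computation of cost $Ch^{-n}L^C$, one can evaluate the surrogate data, $U_\tau$, $\nabla U_\tau$ and $\nabla^2U_\tau$ to within $\zeta$, at any point and any $\tau\in[\zeta^2,\bar t]$, at cost $CL^C$.
\end{lem}

\begin{proof}
In this proof, unmarked norms are those of $L^2(\bbT)$. All constants are uniform in $L$.

\textbf{Step 1}: resolvents. Write $\tilde A=A_0+A_1$, where $A_0=\frac12\nabla\cdot\tilde a\nabla$ is self-adjoint and nonpositive, and $A_1$ has first order and bounded coefficients. Integration by parts gives
\[
\mathrm{Re}\langle A_0v,\Delta v\rangle\geq c\|\nabla^2v\|^2-C\|\nabla v\|\|\nabla^2v\|,
\]
and hence $\|\nabla^2v\|\leq C(\|A_0v\|+\|v\|)$. Let $|z|\geq1$ and $|\arg z|\leq5\pi/6$. By the spectral theorem, $(z-A_0)(|z|-\Delta)^{-1}$ and its inverse are uniformly bounded. Moreover $\|A_1(|z|-\Delta)^{-1}\|\leq C|z|^{-1/2}$. So there is a constant $C_1\geq1$ such that, on the region $\Sigma=\{|z|\geq C_1,\ |\arg z|\leq5\pi/6\}$, the operator $\mathcal{M}=(z-\tilde A)(|z|-\Delta)^{-1}$ and its inverse have norm at most $C_1$. Consequently
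\[
(z-\tilde A)^{-1}\tilde\varphi=C_1^{-2}(|z|-\Delta)^{-1}\sum_{k\geq0}(I-C_1^{-2}\mathcal{M}^*\mathcal{M})^k\mathcal{M}^*\tilde\varphi,
\]
where $\|I-C_1^{-2}\mathcal{M}^*\mathcal{M}\|\leq1-C_1^{-4}$. Truncation after $\mathcal{O}(L)$ terms gives an error below any fixed power of $\zeta$. The truncated sum is a trigonometric polynomial of degree $\mathcal{O}(LN_0)$. It is computed exactly with $\mathcal{O}(L)$ fast Fourier transforms.

\textbf{Step 2}: quadrature. By Step 1, $\tilde A$ is sectorial, and
\[
U_\tau=\frac1{2\pi\mathrm{i}}\int e^{\tau z}(z-\tilde A)^{-1}\tilde\varphi\,dz
\]
along the rays $z(r)=3C_1+re^{\pm2\pi\mathrm{i}/3}$, $r\geq0$. For $\tau\geq\zeta^2$, the part with $r>\zeta^{-3}$ is at most $C\zeta^{-2}e^{-1/(2\zeta)}\|\tilde\varphi\|$. Note that $\|\tilde\varphi\|\leq CL^{n/2}$.

The disc of radius $c(1+r)$ about $z(r)$ lies in $\Sigma\cap\{\mathrm{Re}\,z\leq C\}$. On it, the integrand is holomorphic and bounded by $C\|\tilde\varphi\|$, uniformly in $\tau\leq\bar t$. Split $[0,\zeta^{-3}]$ into $\mathcal{O}(L)$ intervals, each no longer than half the radius at its left end. On each interval, the integrand is within $C2^{-k}\|\tilde\varphi\|$ of its Taylor polynomial of degree $k$. Apply on each interval the interpolatory rule at $\mathcal{O}(L)$ Chebyshev points (Fej\'er's first rule), whose weights are explicit and positive.

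For any fixed $b$, this produces $\hat U_\tau=\sum_lc_le^{\tau z_l}v_l$ with $\|\hat U_\tau-U_\tau\|\leq C_b\zeta^b$. The sum has $\mathcal{O}(L^2)$ terms, $\sum_l|c_l|\leq C\zeta^{-3}$, and the $v_l$ are the trigonometric polynomials of Step 1.

\textbf{Step 3}: uniform accuracy. We have $h\geq c\zeta$. By (F2) and Bernstein's inequality, $\|U_\tau\|_{C^{5/2}}\leq Ch^{-3}$. The function $\hat U_\tau$ has frequencies $\mathcal{O}(L/h)$ and $L^2$ norm $\mathcal{O}(L^{n/2})$, so $\|\hat U_\tau\|_{C^3}\leq C_b\zeta^{-n-4}$. Apply to their difference the interpolation inequality
\[
\|F\|_{C^2}\leq C\|F\|^{1/(n+5)}\|F\|_{C^{5/2}}^{(n+4)/(n+5)} .
\]
For a large enough fixed $b$, this gives $\|\hat U_\tau-U_\tau\|_{C^2}\leq C\zeta^2$. Running Steps 1 and 2 with a constant multiple of $\zeta$ makes the error at most $\zeta/2$.

\textbf{Step 4}: evaluation. As in \cite{ad}, use fast Fourier transforms to tabulate all derivatives of order less than $k$ of each trigonometric polynomial, on a grid that resolves its degree. Evaluate by Taylor expansion from the nearest grid point. By Bernstein's inequality, the error is at most $C^k/k!$ times the supremum of the function being evaluated. Thus $k=\mathcal{O}(L)$ suffices. All grids have at most $Ch^{-n}L^C$ points, and the stated costs follow.
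\end{proof}

\subsection{Proofs of Propositions \ref{prop:trunc} and \ref{prop:site}}\label{app:reduction}

For a function $F$ on $\bbR^n$, put $\|F\|_k=\sup|F|/\psi_k$. Positivity gives $\|Q_jF\|_{k+j}\leq\|F\|_k$. The next lemma takes the place of a mixing assumption. It uses that the data do not depend on time.

\begin{lem}\label{lem:harnack}
Assume (A1--2). For all integers $k\geq0$ and all $x,y\in\bbR^n$,
\begin{equation}\label{eq:harnack}
c\psi_k\leq\psi_{k+1}\leq C\psi_k,\qquad\psi_k(y)\leq Ce^{C|x-y|}\psi_k(x).
\end{equation}
Moreover
\begin{equation}\label{eq:smooth}
\|\nabla Q_1F\|_{k+1}\leq C_*\|F\|_k,\qquad\|PF\|_k\leq C\|F\|_k,\qquad\|(I-P)Q_1F\|_{k+1}\leq CH\|F\|_k .
\end{equation}
In particular $|\nabla\log\psi_T|\leq C_*$.
\end{lem}

\begin{proof}
Both $\psi_0$ and $\psi_1$ lie between two positive constants, so $c\psi_0\leq\psi_1\leq C\psi_0$. Applying $Q_k$ gives the first claim. For $k\geq1$ and $|x-y|\leq1$, (F3) then gives $\psi_k(y)\leq C\psi_{k+1}(x)\leq C\psi_k(x)$. Chaining yields the second claim, which is trivial for $k=0$.

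By (F1) and \eqref{eq:harnack},
\[
|\nabla Q_1F(x)|\leq C\|F\|_k\,\psi_k(x)\int p_C(y-x)e^{C|y-x|}dy\leq C_*\|F\|_k\,\psi_{k+1}(x).
\]
Each $\chi_y$ is supported within distance $CH$ of $y$, and $(I-P)F(x)=\sum_y\chi_y(x)\{F(x)-F(y)\}$. The last two bounds now follow from \eqref{eq:harnack} and the mean value theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trunc}]
We work on the full index set. Restriction to $\mathsf{I}$ commutes with inverting $I-\bar\bK$ and does not increase norms.

Let $F$ be a vector with $\|F\|\leq1$, and put $F_k=\sum_yF(k,y)\chi_y$. Then $\|F_k\|_k\leq C$, also for $k=0$. We have
\[
(\bC_jF)(k,x)=\lambda_xQ_1Q_{j-1}F_{k-j},\qquad(\bK_jF)(k,x)=\lambda_xQ_1[(I-P)Q_1]^{j-1}F_{k-j}.
\]
By \eqref{eq:smooth}, for every $j\geq1$,
\[
\|\bC_j\|\leq C,\qquad\|\bK_j\|\leq C(CH)^{j-1}.
\]
Hence $\|\Psi\|\leq C$, and $\|(I-\bK)^{-1}\|\leq CT$ by \eqref{eq:mz}. For large $M$ we also get $\sum_{j>J}\|\bK_j\|\leq CH^J\leq CM^{-3}$.

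For $j\leq J$, (F1) and \eqref{eq:harnack} give
\[
\|\bC_j-\bar\bC_j\|\leq C\int_{|y|>\varrho-C}p_{Cj}(y)e^{C|y|}dy\leq Ce^{-c\varrho^2}\leq CM^{-3}.
\]
The second formula in \eqref{eq:mz} has boundedly many terms for $j\leq J$. Therefore $\|\bar\bK-\bK\|\leq CM^{-3}$. Since $T\leq M$, a Neumann series gives $\|(I-\bar\bK)^{-1}\|\leq CT$. The other two claims follow from $\bar\Psi-\Psi=(I-\bar\bK)^{-1}(\bar\bK-\bK)\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:site}]
First use the unweighted maximum row sum norm. By (F1), each exact factor has norm at most $C$. By Proposition \ref{prop:short}, each of its at most $D^2$ entries is estimated with error $C\delta HD^{-2}$ in $L^{pJ}$ and with bias $CM^{-3}HD^{-2}$. So the factor is estimated with error $C\delta H$ in $L^{pJ}$ and with bias $CM^{-3}H$.

By H\"older's inequality, a product of at most $J$ estimated factors has error $C\delta H$ in $L^p$. The factors are independent, so the mean of the product is the product of the means. Its bias is thus at most $CM^{-3}H$. By \eqref{eq:harnack}, passing to $|\cdot|_x$ multiplies these bounds by at most $Ce^{CJ\varrho}\leq C/H$.

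Finally $D\leq CM^{2n\nu}$ and $\beta<2$. The expected cost is therefore at most
\[
CD^2\big(D^2H^{-s-1}/\delta\big)^\beta(\log M)^C\leq CM^{c_0\nu}\delta^{-\beta}.
\]
This includes forming the row $x$ of each product, which takes $\mathcal{O}(D^2)$ operations.
\end{proof}

\subsection{Proofs for Proposition \ref{prop:tree}}\label{app:tree}

Throughout, $T$ is large, $\rho=(\log T)^3$ and $w=(\log T)^4$. A quantity is \emph{negligible} if it is $\mathcal{O}(e^{-c\rho})$. The function $\tanh$ acts on vectors coordinatewise. We construct a drift that carries $Z$ down a binary tree to a nearly uniform leaf and holds it there. The unknown part of the running cost is placed in the leaves.

\medskip\noindent\textbf{The drift.}
The root box is the cube centred at $0$ with half-side $L_0=T/(10n)-w$. Boxes of depth $0,1,2,\dots$ are assigned the directions $1,2,\dots,n,1,2,\dots$ in turn. A box with centre $z$ and direction $k$ is cut into its \emph{slab} $\{|x_k-z_k|\leq w\}$ and two \emph{children}, one on each side of the slab. Its \emph{hub} is the cube $\{|x-z|_\infty\leq w\}$. Since $n\geq2$, a child never has the direction of its parent.

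The boxes of depth $nj$ are cubes with half-side $L_j=2^{-j}(L_0+w)-w$. We stop at the largest $j$ with $L_j\geq w^4$ and call these cubes \emph{leaves}. There are $K$ \emph{right} leaves, in $\{x_1>0\}$, and $K$ \emph{left} leaves, where $K\asymp(T/w^4)^n$. Along a branch, the distances between successive centres are at least $w^4$, and they sum to at most $n(L_0+w)=T/10$.

We have divided $\bbR^n$ into pieces $\Pi$: the hubs, the slabs without their hubs, the leaves, and the exterior of the root. To a piece of a box with centre $z$ assign the field $f_\Pi(x)=-\tanh(x-z)$. On a hub, reverse the sign of the component in the direction of the box. To the exterior assign $f_\Pi=0$. Let $\varsigma$ be a smooth probability density supported in $(-1,1)^n$ and even in each variable. Define
\[
f=\sum_\Pi(\bbI_\Pi*\varsigma)f_\Pi .
\]
Thus $f(x)$ is a convex combination of the fields of the pieces within sup-distance one of $x$. We have $|f|_\infty\leq1$, and each derivative of $f$ is bounded uniformly in $T$. Put $l_0=w^4-1$. If $z^i$ is the centre of leaf $i$, then $f(z^i+y)=-\tanh y$ for $|y|_\infty\leq l_0$.

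\medskip\noindent\textbf{The running cost.}
Let $1/h$ be an integer such that
\[
\alpha:=Th^{s+n/2}\leq1 .
\]
For $G=(G_j)$ indexed by $j\in\{0,\dots,1/h-1\}^n$, and a constant $\theta\in[-1,1]$ chosen below, put
\[
\sr_G(y)=h^s\sum_j(\tanh G_j+\theta)\,\mathsf{b}(y/h-j).
\]
Each right leaf $i$ receives its own vector $G^i$. Set $\sr(x)=\sum_i\sr_{G^i}(x-z^i)$, $\ell=1-\sr$ and $\phi=0$. Then (A1--2) hold with $B$ depending only on $n$ and $s$. Also $|\sr|\leq2h^s\leq2T^{-c}$.

To describe a single leaf, let $\bar Z$ be the diffusion on the torus $[-l_0,l_0)^n$ with unit noise and drift $-\tanh y$. With $y_0=(2,0,\dots,0)$, define
\[
\Lambda_G(t,y)=\bbE^y\Big[\exp\int_0^t\sr_G(\bar Z_\tau)d\tau\Big],\qquad\calL(G)=\log\Lambda_G(T,y_0).
\]
Write $\Lambda^i=\Lambda_{G^i}$ for a right leaf and $\Lambda^i=1$ for a left leaf.

We state three lemmas, deduce the proposition, and then prove the lemmas. Let $Z_0=0$, $t_*=w/2$ and $\Xi=Z^1_{t_*}/t_*$, where $Z^k$ denotes the $k$th coordinate.

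\begin{lem}\label{lem:route}
There are a stopping time $S$ and an event $\calR$, determined by the path up to $S$, such that $\bbP(\calR^c)$ is negligible and the following hold on $\calR$.
\begin{itemize}
\item[(a)] $t_*<S\leq T/2$, and $Z_S=z^\iota+Y$ for a leaf $\iota$ and a vector $Y$ with $2\leq|Y|_\infty\leq l_0/2$.
\item[(b)] $Z$ stays in $\{|x|_\infty<w-1\}$ up to time $t_*$, and visits no cube $z^i+[0,1]^n$ up to time $S$.
\item[(c)] $\Xi$ is within $(\log T)^{-1/2}$ of $1$ if $\iota$ is a right leaf, and of $-1$ otherwise.
\end{itemize}
Moreover $\bbP(\calR,\iota=i)=(1+o(1))/(2K)$, uniformly over the leaves $i$.
\end{lem}

\begin{lem}\label{lem:leaf}
The following bounds hold uniformly in $G$ and $\theta$.
\begin{itemize}
\item[(a)] $|\log\Lambda_G(t,y)-t\calL(G)/T|\leq C$ for all $y$ and $0\leq t\leq T$.
\item[(b)] For $T/2\leq t\leq T$ and $|y|_\infty\geq2$,
\[
cTh^{s+n}(\cosh G_j)^{-2}\leq\partial_{G_j}\log\Lambda_G(t,y)\leq CTh^{s+n}.
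\]
\item[(c)] Let $\sigma$ be the first time that $|\bar Z|_\infty=l_0$. For $|y|_\infty\leq l_0/2$,
\[
\bbE^y\Big[\bbI_{\{\sigma\leq T\}}\exp\int_0^\sigma\sr_G(\bar Z_\tau)d\tau\Big]\leq CT\exp\{\calL(G)^+-cl_0\}.
\]
\end{itemize}
\end{lem}

The law of $(\calR,S,\iota,Y,\Xi)$ depends only on the drift. Define two functions of $(G^i)_i$ by
\[
F_0=\bbE\big[\bbI_\calR\,\Lambda^\iota(T-S,Y)\big],\qquad F_1=\bbE\big[\bbI_\calR\,\Xi\,\Lambda^\iota(T-S,Y)\big].
\]
The left leaves contribute $\frac12+o(1)$ to $F_0$ and $-\frac12+o(1)$ to $F_1$. By Lemma \ref{lem:route}(c), uniformly in $(G^i)_i$,
\begin{equation}\label{eq:F}
F_0\geq\tfrac13,\qquad F_1=(1+o(1))F_0-1 .
\end{equation}

\begin{lem}\label{lem:repr}
If $\calL(G^i)\leq(\log T)^2$ for all right leaves $i$, then $u_1^*(0,0)-F_1/F_0$ is negligible.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
Under $\bbP_\vartheta$, let all the $G^i_j$ be independent with law $\mathcal{N}(\vartheta,1)$. We have $\calL\leq0$ when $\theta=-1$ and $\calL\geq0$ when $\theta=1$. By continuity we can fix $\theta$ so that $\bbE_0\calL=0$. By Lemma \ref{lem:leaf}(b), $\calL$ is $C\alpha$-Lipschitz, and $\frac{d}{d\vartheta}\bbE_\vartheta\calL\asymp Th^s$ on $[0,1]$. With (F5), this gives for $0\leq\vartheta\leq1$
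\begin{equation}\label{eq:conc}
\bbE_\vartheta\calL\asymp\vartheta Th^s,\qquad\bbP_\vartheta(|\calL-\bbE_\vartheta\calL|>t)\leq2e^{-ct^2}.
\end{equation}
All the means used below satisfy $\vartheta Th^s\leq C\log T$. Hence the hypothesis of Lemma \ref{lem:repr} holds with probability $1-o(1)$ under each of our laws. As $\epsilon\geq T^{-b}$, the error in that lemma is $o(\epsilon)$.

One evaluation depends on at most one $G_j^i$, and we may reveal that variable to the algorithm. Let $\bbP'$ be obtained from $\bbP_0$ by shifting the means of some of the variables to $\vartheta_1$. Let $N'$ be the number of shifted variables that are revealed. By the chain rule, the Kullback--Leibler divergence from the law of the algorithm's transcript under $\bbP_0$ to that under $\bbP'$ is $\frac12\vartheta_1^2\bbE_0N'$. If the output distinguishes the two laws with both error probabilities at most $\frac14$, Pinsker's inequality shows that this divergence is at least $\frac12$. In that case
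\begin{equation}\label{eq:kl}
\bbE_0N'\geq\vartheta_1^{-2}.
\end{equation}

\textbf{Term}: $T^{n+\beta}$. Choose $h$ with $\alpha\asymp1$, so that $h^{-n}\asymp T^\beta$. By Lemma \ref{lem:leaf}(a) and \eqref{eq:conc}, $\bbE_0F_0\leq C_2$ for a constant $C_2$. By Markov's inequality, \eqref{eq:F} and Lemma \ref{lem:repr},
\[
\bbP_0\big(u_1^*\leq1-1/(30C_2)\big)\geq0.9 .
\]
Now shift only the variables of one right leaf $i$, to
\[
\vartheta_1=\frac{C_3\log T}{Th^s}\asymp h^{n/2}\log T=o(1).
\]
If $C_3$ is large enough, \eqref{eq:conc} gives $\calL(G^i)\geq(2n+2)\log T$ with probability $1-o(1)$. On that event $F_0\geq cK^{-1}e^{\calL(G^i)/2}\geq cT$. Hence $u_1^*\geq1-o(1)$ with probability $1-o(1)$.

Set $\epsilon_0=1/(1000C_2)$. The output is within $10\epsilon_0$ of $u^*$ with probability at least $0.99$. So comparing its first coordinate with $1-1/(60C_2)$ distinguishes the two laws. Apply \eqref{eq:kl} to each right leaf and sum. This gives, for every $\epsilon\leq\epsilon_0$,
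\begin{equation}\label{eq:needle}
N(T,\epsilon)\geq cKT^\beta(\log T)^{-2}.
\end{equation}

\textbf{Term}: $(T^{1+s}/\epsilon)^\beta$. Suppose that $\epsilon\leq K^{-1/2}$, and choose $h$ with $c\epsilon\sqrt K\leq\alpha\leq\epsilon\sqrt K$. Let $0\leq\vartheta\leq\min\{1,1/(Th^s)\}$. By \eqref{eq:conc}, $\bbE_\vartheta e^{2|\calL|}\leq C$, and so $\bbE_\vartheta F_0\leq C$. Put $\bar u(\vartheta)=\bbE_\vartheta F_1/\bbE_\vartheta F_0$. By \eqref{eq:F}, $-3\leq\bar u\leq1-c$.

By Lemmas \ref{lem:route} and \ref{lem:leaf}, the gradients of $F_0$ and $F_1$ with respect to $G^i$ have length at most $C\alpha K^{-1}e^{|\calL(G^i)|}$. By (F5), both functions have variance at most $C\alpha^2/K\leq C\epsilon^2$. Since
\[
\frac{F_1}{F_0}-\bar u=\frac{(F_1-\bbE_\vartheta F_1)-\bar u\,(F_0-\bbE_\vartheta F_0)}{F_0},
\]
it follows that
\begin{equation}\label{eq:fluct}
\bbE_\vartheta\big[(F_1/F_0-\bar u(\vartheta))^2\big]\leq C\epsilon^2 .
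\end{equation}

Next we bound the slope of $\bar u$. Summing the lower bound of Lemma \ref{lem:leaf}(b) over the right leaves and over $j$,
\[
\frac{d}{d\vartheta}\bbE_\vartheta F_0\geq cTh^{s+n}\sum_j\bbE_\vartheta\big[(\cosh G_j)^{-2}e^{-|\calL(G)|}\big]\geq cTh^s .
\]
The last step is Jensen's inequality for the exponential. All the derivatives in Lemma \ref{lem:leaf}(b) are positive, and $\Xi\geq1-o(1)$ when $\iota$ is a right leaf. Therefore $\frac{d}{d\vartheta}\bbE_\vartheta F_1\geq(1-o(1))\frac{d}{d\vartheta}\bbE_\vartheta F_0$, and
\[
\bar u'(\vartheta)\geq\frac{1-o(1)-\bar u(\vartheta)}{\bbE_\vartheta F_0}\,\frac{d}{d\vartheta}\bbE_\vartheta F_0\geq cTh^s .
\]

Shift all the variables to $\vartheta_1=C_4\epsilon/(Th^s)\asymp(Kh^{-n})^{-1/2}$. For large $T$ this lies in the permitted range, and $\bar u(\vartheta_1)-\bar u(0)\geq cC_4\epsilon$. Take $C_4$ large. By \eqref{eq:fluct}, Lemma \ref{lem:repr} and Chebyshev's inequality, the output then distinguishes $\bbP_0$ from $\bbP_{\vartheta_1}$. By \eqref{eq:kl},
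\begin{equation}\label{eq:precision}
N(T,\epsilon)\geq cKh^{-n}=cK(T/\alpha)^\beta\geq cK^{1-\beta/2}(T/\epsilon)^\beta .
\end{equation}
If instead $\epsilon>K^{-1/2}$, the right side of \eqref{eq:precision} is at most $cKT^\beta$, which is covered by \eqref{eq:needle}. The proposition follows from $K\asymp T^n(\log T)^{-16n}$ and $n(1-\beta/2)=s\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:route}]
The \emph{gate} of the root is $\{0\}$. For any other box, with centre $z$, direction $k$ and parent direction $i$, the gate is
\[
\{x:\ x_k=z_k,\quad3w\leq|x_i-z_i|\leq w^4/3,\quad|x_j-z_j|\leq w/2\ \text{ for }j\neq i,k\}.
\]
Start $Z$ in the gate of a box that is not a leaf. Let $l$ be the distance from $z$ to the centres of its children, and let $k'$ be their direction. Consider the tubes
\begin{align*}
\calU'&=\{|x_i-z_i|\leq w^4/2,\ \ |x_j-z_j|\leq0.9w\text{ for }j\neq i\},\\
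\calU&=\{|x_k-z_k|\leq l-2w,\ \ |x_j-z_j|\leq0.9w\text{ for }j\neq k\},
\end{align*}
with $\calU'=\emptyset$ for the root. The unit neighbourhood of $\calU'$ lies in the slab of the box. That of $\calU$ lies in the hub of the box together with the slabs of the children minus their hubs, or the children themselves if they are leaves. The definition of $f$ therefore gives:
\begin{itemize}
\item on $\calU\cup\calU'$, $f_j=-\tanh(x_j-z_j)$ for $j\neq k$;
\item on $\calU'\cap\{|x_i-z_i|\geq w+1\}$, the same holds for $j=k$;
\item on $\calU$, $f_k$ has the sign of $x_k-z_k$, and $|f_k|\geq0.9$ if $|x_k-z_k|\geq2$.
\end{itemize}
We claim that, except with negligible probability, $Z$ reaches the gate of a child within time $2l$ and without leaving $\calU\cup\calU'$.

Except with probability $CTe^{-c\rho}$, we have $|W_t-W_{t'}|_\infty\leq\rho+|t-t'|/10$ for all $t,t'\leq T$. Work on this event. Then no coordinate moves by more than $\rho+1.1t$ in time $t$. Suppose that a coordinate has drift $-\tanh(x_j-z_j)$ and starts at distance $y$ from $z_j$. After time $t$ its distance is at most $\rho+\max\{2,y-0.8t\}$, as one sees from the last time at which the distance was at most $2$. Similarly, if in $\calU$ the coordinate $k$ starts at distance $y>\rho+2$ from $z_k$, it stays on the same side, at distance at least $y-\rho+0.8t$.

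For a box other than the root, $|Z^i-z_i|$ thus reaches $w+1$ within time $w^4/2$. Until then $|Z^k-z_k|\leq\rho+2$. During the next $0.7w$ units of time $|Z^k-z_k|\leq0.8w$, and at their end $|Z^i-z_i|\leq w/2$. The other coordinates stay within $w/2+\rho$ of $z$. So $Z$ has remained in $\calU'$ and is now in $\calU$. For the root it starts in $\calU$. From then on, all coordinates $j\neq k$ stay within $0.6w$ of $z_j$.

In $\calU$, the process $(Z_t^k-z_k)^2-t$ is a submartingale. From any point, the expected time until $|Z^k-z_k|\geq w$ or $Z$ leaves $\calU$ is therefore at most $w^2$. By the Markov property, this time exceeds $w^3$ with probability at most $2^{-\lfloor w/2\rfloor}$, which is negligible.

After that, $Z^k$ moves towards the centre $z'$ of one child. It reaches distance $w^4/4$ from $z'_k$ after a time between $w$ and $1.3l$. By then the other coordinates are within $\rho+2$ of $z'$, and they stay so. During the next $w^3$ units of time, $3w\leq|Z^k-z_k'|\leq w^4/3$. In $\calU$, the process $(w-|Z_t^{k'}-z_{k'}|)^2-t$ is a submartingale until $Z^{k'}=z_{k'}$. By the same argument as before, this equality occurs within those $w^3$ units of time, except with negligible probability. At that moment $Z$ is in the gate of the child. The total time is at most $w^4/2+0.7w+2w^3+1.3l\leq2l$, which proves the claim.

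Reflection in the plane $\{x_k=z_k\}$ fixes the starting point. It preserves $\calU\cup\calU'$ and the dynamics there, and it exchanges the gates of the two children. So each child is reached in the manner claimed with probability $\frac12$, up to a negligible error. Apply the strong Markov property along the $\mathcal{O}(\log T)$ levels, and let $S$ be the time of arrival at the gate of a leaf. Then $S\leq T/5$, and each leaf has probability $(1+o(1))/(2K)$. The tubes meet none of the cubes $z^i+[0,1]^n$. Up to time $t_*$ we have $|Z|_\infty\leq\rho+0.55w$. This gives (a) and (b).

Up to time $t_*$, except with negligible probability, $Z$ agrees with the diffusion $Z^\circ$ that has drift $(\tanh x_1,-\tanh x_2,\dots,-\tanh x_n)$ on all of $\bbR^n$. The first coordinate of $Z^\circ$ is the Doob transform of Brownian motion by $\cosh$. Its transition density is
\begin{equation}\label{eq:cosh}
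e^{-t/2}\,\frac{\cosh y}{\cosh x}\,\frac{e^{-(y-x)^2/(2t)}}{\sqrt{2\pi t}} .
\end{equation}
For $x=0$ this is the equal mixture of $\mathcal{N}(t,t)$ and $\mathcal{N}(-t,t)$. Hence $\big||\Xi|-1\big|\leq(\log T)^{-1/2}$, except with negligible probability. In that case $|Z_{t_*}^1|>\rho+2$, so the sign of $\Xi$ decides which child of the root is reached. This gives (c). Let $\calR$ be the event that every level is passed as claimed and that (a)--(c) hold.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:leaf}]
For one coordinate of $\bar Z$, the generator applied to $\cosh$ is at most $1-\frac12\cosh$. The periodic extension of $\cosh$ has a concave corner at $\pm l_0$, which contributes a nonpositive local time term. Hence
\begin{equation}\label{eq:lyap}
\bbE^y\cosh\bar Z_t^k\leq e^{-t/2}\cosh y_k+2 .
\end{equation}
Put $t_\circ=2l_0+1$. By \eqref{eq:lyap} and the independence of the coordinates, $|\bar Z_{t_\circ-1}|_\infty\leq3$ with probability at least $2^{-n}$, from any starting point. Apply (F4) to the periodic lift of $\bar Z$. It shows that the density of $\bar Z_{t_\circ}$ lies between $c$ and $C$ on $[0,1]^n$, from any starting point. It also shows that, from a point with $|y|_\infty\geq2$, the density on $[0,1]^n$ is at most $C$ at all times. Note that $t_\circ\|\sr_G\|_\infty=o(1)$.

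(a) We claim that $\sup_y\Lambda_G(t,y)\leq2\inf_y\Lambda_G(t,y)$ for all $t\geq0$. This is clear for $t\leq t_\circ$. By the lower bound on the density, the transition operator over time $t_\circ$ contracts oscillations by a factor $1-c$. It does not decrease infima. So if the ratio of supremum to infimum is at most $2$ at time $t$, it is at most $(2-c)e^{o(1)}\leq2$ at time $t+t_\circ$. This proves the claim.

Let $v(t)=\log\Lambda_G(t,y_0)$. The claim and the Markov property give
\[
|v(t+t')-v(t)-v(t')|\leq\log2 .
\]
Thus $\lim_k2^{-k}v(2^kt)$ exists, is additive in $t$, and is within $\log2$ of $v(t)$. Being locally bounded, it is linear. Part (a) follows.

(b) We have
\[
\partial_{G_j}\Lambda_G(t,y)=\frac{h^s}{(\cosh G_j)^2}\int_0^t\bbE^y\Big[e^{\int_0^\tau\sr_G(\bar Z)}\,\mathsf{b}(\bar Z_\tau/h-j)\,\Lambda_G(t-\tau,\bar Z_\tau)\Big]d\tau .
\]
Condition at time $(\tau-t_\circ)^+$. The exponential weight accumulated between that time and $\tau$ lies between two constants, and $t_\circ|\calL(G)|/T=o(1)$. By (a) and the density bounds, the integrand lies between $ch^n\Lambda_G(t,y)$ and $Ch^n\Lambda_G(t,y)$ for $\tau\geq t_\circ$. For $\tau<t_\circ$ it lies between $0$ and $Ch^n\Lambda_G(t,y)$. Since $t_\circ=o(T)$, part (b) follows.

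(c) Suppose that $t\geq t_\circ$ or $|y|_\infty\leq l_0/2$. By \eqref{eq:lyap}, $\bbP^y(|\bar Z_t|_\infty>3l_0/4)\leq Ce^{-l_0/4}$. The drift is bounded, so the probability that $|\bar Z|_\infty=l_0$ at some time in $[t,t+1]$ is at most $Ce^{-cl_0}$. For an integer $k\leq T$, condition at time $(k-t_\circ)^+$. The contribution of $\{k\leq\sigma\leq k+1\}$ is then at most $Ce^{-cl_0}\Lambda_G((k-t_\circ)^+,y)$. Summing over $k$ and using (a) gives (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repr}]
Put $\bar\psi_t(x)=e^t\psi_t(x)=\bbE^x[\exp\int_0^t\sr(Z_\tau)d\tau]$, so that $u_1^*=\partial_1\bar\psi_T(0)/\bar\psi_T(0)$. Let $\Lambda^*<\infty$ be the supremum of $\bar\psi_t(x)$ over $t\leq T$ and $x\in\bbR^n$. Write $\Theta=\exp\{(\log T)^2\}$. By Lemma \ref{lem:leaf}(a), $\Lambda^i\leq C\Theta$ up to time $T$.

Let $|y|_\infty\leq l_0/2$. The process $Z-z^i$ started at $y$ agrees with $\bar Z$ up to time $\sigma$. By the strong Markov property and Lemma \ref{lem:leaf}(c), whose proof also covers $\sr_G=0$,
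\begin{equation}\label{eq:couple}
|\bar\psi_t(z^i+y)-\Lambda^i(t,y)|\leq CT\Theta e^{-cl_0}(\Lambda^*+C\Theta),\qquad t\leq T .
\end{equation}
From a general starting point, stop $Z$ at its first visit to one of the cubes $z^i+[0,1]^n$. Then \eqref{eq:couple} gives $\Lambda^*\leq C\Theta+o(1)\Lambda^*$, and so $\Lambda^*\leq C\Theta$. A negligible quantity remains negligible after multiplication by $\Theta$. In particular, the right side of \eqref{eq:couple} is negligible.

By Lemma \ref{lem:route}(b), the event $\calR$ is determined by the path up to this first visit. Therefore
\begin{equation}\label{eq:bad}
\bbE\Big[\bbI_{\calR^c}\exp\int_0^T\sr(Z_\tau)d\tau\Big]\leq\Lambda^*\,\bbP(\calR^c),
\end{equation}
which is negligible. The strong Markov property at $S$ and \eqref{eq:couple} now show that $\bar\psi_T(0)-F_0$ is negligible.

For the gradient, let $Z^\circ$ be as in the proof of Lemma \ref{lem:route}, and put
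\[
v(t,x)=\bar\psi_{T-t_*+t}(x)-\bbE^x\big[\bar\psi_{T-t_*}(Z_t^\circ)\big],\qquad0\leq t\leq t_*,\quad|x|<1 .
\]
Both terms solve $\partial_tv=\frac12\Delta v+f\cdot\nabla v$ on this set. The two diffusions agree, and $\sr$ vanishes, until they leave $\{|x|_\infty<w-1\}$. They leave before time $t_*$ with negligible probability. So $v$ is uniformly negligible, and by (F2) so is $\nabla v(t_*,0)$.

At $x=0$, the logarithmic derivative of \eqref{eq:cosh} in $x$ is $y/t$. Hence, up to a negligible error,
\[
\partial_1\bar\psi_T(0)=\bbE^0\big[t_*^{-1}Z_{t_*}^{\circ,1}\,\bar\psi_{T-t_*}(Z_{t_*}^\circ)\big].
\]
By the Cauchy--Schwarz inequality, we may restrict this expectation to the event that the path stays in $\{|x|_\infty<w-1\}$ up to time $t_*$. On that event $Z^\circ=Z$ up to $t_*$ and $|\Xi|\leq2$. By the Markov property, $\bar\psi_{T-t_*}(Z_{t_*})$ may then be replaced by $\exp\int_0^T\sr(Z_\tau)d\tau$. By \eqref{eq:bad} we may restrict further to $\calR$. The strong Markov property at $S$ and \eqref{eq:couple} show that $\partial_1\bar\psi_T(0)-F_1$ is negligible. The lemma follows from \eqref{eq:F}.
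\end{proof}

\end{document}
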